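# The Price of Autonomy in Spectrum Balancing for Random Binders with Approximately Low-Rank Crosstalk

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Autonomous Spectrum Balancing (ASB), each modem waterfills against a fixed penalty derived from a "reference line". The evidence that this is nearly optimal has come from simulation. We prove a guarantee for the weighted sum rate, with fixed weights, on binders of $N$ lines drawn independently from a population. We assume that the SNR is at most $\rho$ and that the crosstalk on each tone is within a factor $c$ of a nonnegative rank-$r$ model. The lines of one independent binder, at any operating point, serve as reference lines. With high probability, every fixed point of ASB-II then matches the performance of that binder up to $O(c\log(N\rho)\sqrt{r\log N/N})$ nats per line per tone. If the reference binder is operated optimally, the gap to the centralized optimum has the same order. The bound does not depend on the number of tones, the crosstalk strength or the near-far ratios. A variant without step sizes meets it on average over $T$ slots, up to an extra $1/T$. Conversely, for $N\ge16r$ there is a population, with one-way crosstalk and spectral masks, on which every algorithm without message passing loses at least $0.1\sqrt{r/N}$ in expectation.**

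## I. Overview

Digital subscriber line (DSL) modems that treat crosstalk as noise face a nonconvex spectrum optimization problem, which is NP-hard in general [3]. This paper asks how much rate is lost when they solve it *autonomously*, exchanging no messages and not knowing which other lines share their binder.

*Iterative waterfilling* (IW) [4] is autonomous, but performs poorly in near-far deployments. *Optimal spectrum balancing* (OSB) [5] needs the whole channel at a central site. Pricing methods such as [6], DSB [7] and SCALE [8] seek stationary points by exchanging prices during operation. Huang, Cendrillon, Chiang and Moonen [1], [2] replaced this exchange by a static penalty, the damage done to a virtual victim. They proved that their algorithm ASB-II converges under weak crosstalk. They also observed in simulations that one reference line performs well on many different binders. Versions with several reference lines followed [7], [9]. We know of no earlier bound on the gap to the global optimum for reference lines chosen without knowledge of the binder.

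We prove such a bound for random binders with approximately low-rank crosstalk. We also show that, in the worst case over populations, no autonomous algorithm improves on its order $\sqrt{r/N}$ by more than logarithmic factors when $c$ is fixed. The guarantee transfers *any* operating point from one binder to another, so the offline optimization may be exact or heuristic. Table I summarizes the results.

**TABLE I.** Worst-case expected loss per line per tone in the model of Section II ($c$ fixed, $N\ge16r$; $\tilde O$ hides logarithms of $N$ and $\rho$)

| Algorithm | Operation | Loss | Reference |
|---|---|---|---|
| Exact optimization | Centralized | $0$ | |
| IW | Autonomous | $\Omega(1)$ | Section V-B |
| ASB with an optimized reference binder | Autonomous | $\tilde O(\sqrt{r/N})$ | Theorem 1 |
| Any algorithm | Autonomous | $\Omega(\sqrt{r/N})$ | Theorem 5 |

Several ingredients are borrowed. Interference prices are due to [6]. Convexity of the rate in the interference underlies the ascent methods of [10], [11]. The passage from unilateral deviations to welfare follows the pattern of [12], [13]. Learning prices from a sample is known in markets without externalities [14], and decentralized near-optimality in large populations is a theme of mean-field control [15]. The difficulties here are that the welfare is nonconcave, the gains are unbounded, and the number of prices may far exceed the number of sampled lines.

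## II. System Model

A binder has lines $\mathcal N=\{1,\dots,N\}$ and $K$ tones. Line $n$ chooses its power spectral density (PSD) $s^n$ from
$$\mathcal S^n=\Big\{y\in\mathbb R^K:\ 0\le y_k\le S_k^n,\ \sum_k y_k\le P^n\Big\}.$$
Here $P^n>0$, and the masks $S^n_k\in(0,\infty]$ are optional. As in [1], the noise $\sigma^n_k>0$ and the crosstalk gains $\alpha_k^{n,m}\ge0$ are normalized by the direct gain, and $\alpha_k^{n,n}=0$. The interference plus noise and the rate, in nats, are
$$I_k^n(s)=\sigma_k^n+\sum_m\alpha_k^{n,m}s_k^m,\qquad R(y,I)=\sum_k\log\Big(1+\frac{y_k}{I_k}\Big).$$

Each line knows its own *type* $\tau^n$. The type determines its budget, masks, noise and weight $w^n\in(0,1]$, and may contain other data such as its location. Types are i.i.d. The gains are
$$\alpha_k^{n,m}=\kappa_k(\tau^n,\tau^m,\omega^{n,m},\omega^{m,n}),\qquad n\ne m,\tag{1}$$
where the $\omega^{n,m}$ are i.i.d. and independent of the types. They model variation from pair to pair. We call these distributions, together with $\kappa$, the *population*. It may depend on $N$ and $K$. We make two assumptions.

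**(A1)** $P^n/(K\sigma_k^n)\le\rho$ for all $n,k$, where $\rho\ge1$.

**(A2)** There are vectors $a_k^n,d_k^n\in\mathbb R_+^r$, determined by $\tau^n$, and a constant $c\ge1$ such that
$$\langle a_k^n,d_k^m\rangle\le\alpha_k^{n,m}\le c\,\langle a_k^n,d_k^m\rangle,\qquad n\neq m .$$

The sizes of these vectors are unrestricted, so crosstalk may be arbitrarily strong and asymmetric. The algorithms do not need to know $a$, $d$, $r$, $c$ or $\rho$. Section VI verifies (A2) for a DSL cable.

## III. Spectrum Management Problem Formulation

We work with fixed weights, as in the convergence analysis of [1]. The benchmark is the optimum with full knowledge of the realized binder:
$$W_*=\max_{s^n\in\mathcal S^n,\ n\in\mathcal N}W(s),\qquad W(s)=\sum_{n\in\mathcal N}w^nR\big(s^n,I^n(s)\big).$$
The *loss* of $s$ is $(W_*-W(s))/(NK)$.

An algorithm is *autonomous* if the PSD $s^n(t)\in\mathcal S^n$ in slot $t$ depends only on:

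- the index $n$, the slot $t$ and the type $\tau^n$;
- the interference that line $n$ measured in earlier slots;
- a random seed, possibly shared, that is independent of the binder.

The algorithm may be designed for the population and may use unlimited computation. The *price of autonomy* is the smallest expected long-run average loss that such algorithms can achieve.

## IV. ASB Algorithms

### A. Prices from a reference binder

Let $\mathcal N'=\{N+1,\dots,2N\}$ be an independent binder from the same population, with objective $W'$ and optimum $W'_*$. Choose any feasible spectrum $\hat s$ for it, and let $\hat I$ be the resulting interference plus noise. The marginal cost of interference to reference line $i$ is
$$\hat q_k^i=\frac{w^i\hat s_k^i}{\hat I_k^i(\hat I_k^i+\hat s_k^i)},\qquad i\in\mathcal N'.$$
Each operating line computes, once, the prices
$$\pi_k^n=\sum_{i\in\mathcal N'}\alpha_k^{i,n}\hat q_k^i .\tag{2}$$
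The two binders are not physically coupled. The gain $\alpha_k^{i,n}$ is virtual: line $n$ evaluates (1) using its own type and fresh draws of $\omega^{i,n},\omega^{n,i}$. Thus (2) uses no information about the other operating lines.

If $\alpha_k^{i,n}=\langle a_k^i,d_k^n\rangle$ exactly, then $\pi_k^n=\langle Q_k,d_k^n\rangle$ with $Q_k=\sum_i a_k^i\hat q_k^i$. For $r=1$ this is the single reference line of [1], with crosstalk gain $d_k^n$ and noise $1/Q_k$.

### B. ASB-II

Each line repeatedly maximizes $w^nR(y,I^n)-\pi^n\cdot y$ over $\mathcal S^n$. This gives the frequency selective waterfilling of [1]:
$$s_k^n=\min\Big\{S_k^n,\Big[\frac{w^n}{\lambda^n+\pi_k^n}-I_k^n\Big]^+\Big\}.\tag{3}$$
Here and in (4), $\lambda^n\ge0$ is the least value that meets the power budget, and a positive number divided by zero is $\infty$. The best response is continuous, so fixed points exist by Brouwer's theorem.

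### C. ASB-P

The convergence theorem for $N$ users in [1] requires $\max\alpha_k^{n,m}<1/(N-1)$. To cover strong crosstalk we also use a proportional update, ASB-P. Set $\theta_k^n(0)=1$. In slots $t=1,2,\dots$, all lines in parallel use
$$s_k^n(t)=\min\Big\{S_k^n,\frac{w^n\theta_k^n(t-1)}{\lambda^n(t)+\pi_k^n}\Big\},\qquad \theta_k^n(t)=\frac{s_k^n(t)}{s_k^n(t)+I_k^n(s(t))}.\tag{4}$$
This is the fixed-point formula of SCALE [8], [16] with its prices frozen. Like (3), it costs $O(K)$ per line for each trial value of $\lambda^n$.

## V. Performance Analysis

### A. Upper bound

For $0<\delta<1$, put
$$\varepsilon_0=20c\log(2N\rho)\sqrt{\frac{r\log 3N}{N}},\qquad \varepsilon=\varepsilon_0+\log(1+\rho)\sqrt{\frac{2\log(2/\delta)}{N}} .$$

***Theorem 1:*** *Assume (A1) and (A2). With probability at least $1-\delta$, the following hold simultaneously for all feasible reference spectra $\hat s$, with prices (2).*

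1. *Every fixed point $s$ of ASB-II satisfies $W(s)\ge W'(\hat s)-NK\varepsilon$.*
2. *For every $T\ge1$, ASB-P satisfies $\frac1T\sum_{t=1}^TW(s(t))\ge W'(\hat s)-NK(\varepsilon+1/T)$.*
3. *$W'_*\ge W_*-NK\varepsilon$.*

*If $\hat s$ is optimal, then on this event the loss is at most $2\varepsilon$ at every fixed point of ASB-II, and the average loss of ASB-P over $T$ slots is at most $2\varepsilon+1/T$. For optimal $\hat s$, the corresponding expected losses are at most $\varepsilon_0$ and $\varepsilon_0+1/T$.*

The proof, given in Appendix D, uses three lemmas. Define the priced value of line $n$ by
$$v^n(I,\pi)=\max_{y\in\mathcal S^n}\big[w^nR(y,I)-\pi\cdot y\big].$$
The first lemma concerns a single line, whatever the others do. Over any horizon, ASB-P falls short of waterfilling against the mean interference by at most one nat per tone in total.

***Lemma 2:*** *Let a line run (4) with prices $\pi\ge0$ against any positive vectors $I(1),\dots,I(T)$, with mean $\bar I$. Then*
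$$\sum_{t=1}^T\big[wR(s(t),I(t))-\pi\cdot s(t)\big]\ge T\,v(\bar I,\pi)-wK .$$

Next, extend (1) to all pairs among the $2N$ lines, consistently with the draws used in (2). For $x,q\in\mathbb R_+^{2N\times K}$ and any line $p$, let
$$I_k^p(x)=\sigma_k^p+\sum_{m=1}^{2N}\alpha_k^{p,m}x_k^m,\qquad \pi_k^p(q)=\sum_{m=1}^{2N}\alpha_k^{m,p}q_k^m,$$
and let $V^p(x,q)=v^p(I^p(x),\pi^p(q))$. Arrays defined on one binder are extended by zero, so (2) reads $\pi^n=\pi^n(\hat q)$. The discrepancies between the binders are
$$Z=\sup_{x,q}\sum_{n=1}^N\big(V^{N+n}-V^n\big)(x,q),\qquad Z'=\sup_{x,q}\sum_{n=1}^N\big(V^n-V^{N+n}\big)(x,q).$$

***Lemma 3:*** *For every feasible $\hat s$ on $\mathcal N'$ and every $s\ge0$ on $\mathcal N$,*
$$\Phi(s):=\sum_{n\in\mathcal N}\big[V^n(s,\hat q)+\pi^n\cdot s^n\big]\ge W'(\hat s)-Z .$$

Although $Z$ is a supremum over $4NK$ unbounded parameters, it is small.

***Lemma 4:*** *Under (A1) and (A2), $\mathbb EZ\le NK\varepsilon_0$ and $\Pr(Z>NK\varepsilon)\le\delta/2$. The same holds for $Z'$.*

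The three lemmas are proved in Appendices A–C.

### B. Lower bound

***Theorem 5:*** *For all $K,r\ge1$ and $N\ge16r$, there is a population satisfying (A1) and (A2) with $c=\rho=1$ on which every autonomous algorithm has expected loss at least $\frac1{10}\sqrt{r/N}$ in every slot. This population has finite masks and one-way crosstalk.*

The population idealizes a mixed deployment of remote-terminal and central-office lines. Each line independently picks one of $r$ groups and one of two roles, *near* or *far*, all uniformly. Every line has $w=\sigma_k=S_k=1$ and $P=K$. The gain from a near line to a far line in the same group is $25N^2$, and all other gains vanish. A controller can serve the majority role in each group. A near line cannot learn which role that is. The proof is in Appendix E.

Hence, for $N\ge16r$, the worst-case price of autonomy under (A1) and (A2) lies between $\frac1{10}\sqrt{r/N}$ and $\varepsilon_0$.

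By contrast, the loss of IW need not vanish. Take one group and make lines far with probability $3/4$. Under IW every near line transmits at its mask, so the expected rate per line per tone tends to $\frac14\log2$. Silencing the near lines gives $\frac34\log2$.

## VI. A DSL Example

Consider a cable route of length $L$. Each line occupies an interval that starts at one of $B$ sites (the central office or a remote terminal) and extends outward to a customer. Customers may be anywhere, provided that every nonzero overlap $\ell^{n,m}$ is at least some $\ell_0\in(0,L]$. With attenuation exponential in distance, the usual far-end crosstalk model gives
$$\alpha_k^{n,m}=\chi_k\,\xi_k^{n,m}\,\ell^{n,m}\,e^{\gamma_k(z^m-z^n)} .$$
Here $z^n$ is the transmitter position along the direction of propagation, $\chi_k$ and $\gamma_k$ are cable constants, and $\xi_k^{n,m}\in[1,c_0]$ is the variation between pairs.

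Cut the route at every site and at distances $\ell_0,2\ell_0,4\ell_0,\dots$ beyond it. This gives $r\le B(2+\log_2(L/\ell_0))$ sections between consecutive cuts, of lengths $L_j$. An overlap starts at a site, so whole sections cover at least half of it. If line $n$ contains section $j$, set
$$a_{k,j}^n=\chi_kL_je^{-\gamma_kz^n},\qquad d_{k,j}^n=e^{\gamma_kz^n},$$
and otherwise set both to zero. Then (A2) holds with $c=2c_0$. The exponential near-far factors affect neither $r$ nor $c$.

## VII. Conclusions

Under (A1) and (A2), reference lines from one optimized binder attain the worst-case price of autonomy, up to $c$ and logarithmic factors.

The result has four limits. It concerns fixed weights rather than individual target rates. For ASB-P it controls time averages and does not assert convergence. Any suboptimality of the offline spectrum $\hat s$ adds to the loss bound. Finally, the bound is additive with large constants. It describes large systems whose rate per line per tone stays of order one or more, and gives no useful number for a 25-pair binder.

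## Appendix

### A. Proof of Lemma 2

We use a relative-entropy potential, as in the analysis of proportional response in markets [17]. Let $y$ attain $v(\bar I,\pi)$, and define
$$\phi_k=\frac{y_k}{y_k+\bar I_k},\qquad D(\theta)=\sum_k\Big[\phi_k\log\frac{\phi_k}{\theta_k}+\theta_k-\phi_k\Big],$$
with $0\log0=0$. Then $D\ge0$ and $D(\theta(0))\le K$. Fix $t$, and write $s,I,\theta$ for the values in slot $t$ and $\theta^-=\theta(t-1)$.

By the KKT conditions, $s>0$ maximizes $\sum_k(w\theta_k^-\log s_k-\pi_ks_k)$ over $\mathcal S$. First-order optimality in the direction of $y$ gives
$$\pi\cdot(s-y)\le w\sum_k\theta_k^-(1-y_k/s_k).$$
Maximizing over $u$ shows that $\phi_k\log u-\theta_k^-u\le\phi_k\log(\phi_k/\theta_k^-)-\phi_k$. Taking $u=y_k/s_k$, we obtain
$$\sum_k\phi_k\log\frac{y_k}{s_k}+\frac{\pi\cdot(s-y)}{w}\le D(\theta^-).\tag{5}$$

Now let
$$\Delta_k=\log(1+y_k/\bar I_k)-\log(1+s_k/I_k)=\log\frac{1-\theta_k}{1-\phi_k}.$$
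The definitions give the identity
$$\phi_k\log\frac{y_k}{s_k}=\phi_k\log\frac{\phi_k}{\theta_k}+\phi_k\Delta_k+\phi_k\log\frac{\bar I_k}{I_k}.$$
From $\log u\le u-1$ we get $(1-\phi_k)\Delta_k\le\phi_k-\theta_k$, that is, $\phi_k\Delta_k\ge\Delta_k+\theta_k-\phi_k$. We also get $\log(\bar I_k/I_k)\ge1-I_k/\bar I_k$. Substituting in (5) yields
$$R(y,\bar I)-R(s,I)+\frac{\pi\cdot(s-y)}w+\sum_k\phi_k\Big(1-\frac{I_k}{\bar I_k}\Big)\le D(\theta^-)-D(\theta).$$
Sum over $t$. The last term on the left sums to zero, and the right side telescopes to at most $K$. ■

### B. Proof of Lemma 3

The function $I\mapsto w^iR(\hat s^i,I)$ is convex, with gradient $-\hat q^i$ at $\hat I^i=I^i(\hat s)$. Using $\hat s^i$ as a candidate in $V^i$ gives, for $i\in\mathcal N'$,
$$V^i(s,\hat q)\ge w^iR(\hat s^i,\hat I^i)-\hat q^i\cdot\big(I^i(s)-\hat I^i\big)-\pi^i(\hat q)\cdot\hat s^i .\tag{6}$$
Exchanging the order of summation shows that
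$$\sum_{i\in\mathcal N'}\hat q^i\cdot(\hat I^i-\sigma^i)=\sum_{i\in\mathcal N'}\pi^i(\hat q)\cdot\hat s^i,\qquad \sum_{i\in\mathcal N'}\hat q^i\cdot(I^i(s)-\sigma^i)=\sum_{n\in\mathcal N}\pi^n\cdot s^n .$$
Summing (6) therefore gives
$$\sum_{i\in\mathcal N'}V^i(s,\hat q)+\sum_{n\in\mathcal N}\pi^n\cdot s^n\ge W'(\hat s).$$
Replacing $\mathcal N'$ by $\mathcal N$ in the first sum lowers it by at most $Z$. ■

### C. Proof of Lemma 4

Until Step 3, fix all types and gains, and let $\mathcal A$ be either binder. For a family $F$ of vectors $(F^p)_{p\in\mathcal A}$, write
$$\mathfrak R(F)=\mathbb E_\eta\sup_F\sum_{p\in\mathcal A}\eta_pF^p,$$
where the $\eta_p$ are independent uniform signs. We use the following standard facts [18, Ch. 26].

- $\mathfrak R$ is subadditive under sums and integrals, and is unchanged by taking convex hulls.
- (Contraction) Applying a fixed 1-Lipschitz map to each coordinate, possibly a different map for each $p$, does not increase $\mathfrak R$.
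- (Massart) A family of $M$ vectors in $\{0,1\}^N$ has $\mathfrak R\le\sqrt{2N\log M}$.

*Step 1: truncated interference.* Let $\alpha$ be a $2N\times2N$ matrix with zero diagonal that satisfies the inequalities in (A2). We claim that the family
$$g^p(x)=\min\{1,(\alpha x)^p\},\qquad x\in\mathbb R_+^{2N},$$
satisfies
$$\mathfrak R(g)\le\Lambda:=5c\sqrt{rN\log3N}.\tag{7}$$
The hypothesis is preserved by transposing $\alpha$ and by scaling its rows by positive numbers.

Write $\alpha^{p,m}=\xi^{p,m}\langle a^p,d^m\rangle$, with $\xi^{p,p}=0$ and $\xi^{p,m}\in[1,c]$ otherwise. Put
$$X=\sum_md^mx^m\in\mathbb R^r_+,\qquad h^p(x)=\frac{(\alpha x)^p}{\max\{1,\langle a^p,X\rangle/2\}} .$$
Call $p$ *dominant* if $d_j^px^p>X_j/2$ for some $j$. For each $x$, at most $r$ lines are dominant. Every other line has
$$(\alpha x)^p\ge\langle a^p,X-d^px^p\rangle\ge\langle a^p,X\rangle/2 .$$
For such a line, either the denominator of $h^p$ is $1$, or both $h^p$ and $(\alpha x)^p$ are at least $1$. In both cases $g^p=\min\{1,h^p\}$. By contraction,
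$$\mathfrak R(g)\le\min\{r,N\}+\mathfrak R(h).$$

For each $j$, choose an index $m_j$ with probabilities $d_j^mx^m/X_j$, arbitrarily if $X_j=0$. Then $h(x)$ is the expectation of the vector
$$\tilde h^p(X,m_1,\dots,m_r)=\frac{\sum_ja_j^pX_j\,\xi^{p,m_j}}{\max\{1,\langle a^p,X\rangle/2\}}\in[0,2c].$$
Hence $\mathfrak R(h)\le\mathfrak R(\tilde h)$.

Fix $u>0$ and $m_1,\dots,m_r$. The condition $\tilde h^p>u$ is the conjunction of two strict affine inequalities in $X$. A system of $2N$ such inequalities on $\mathbb R^r$ has at most $\sum_{i\le r}\binom{2N}{i}\le(2N+1)^r$ truth patterns. Allowing all choices of indices, there are at most $(2N)^r(2N+1)^r\le(3N)^{2r}$ vectors $(\mathbf 1\{\tilde h^p>u\})_{p\in\mathcal A}$. Since $\tilde h^p=\int_0^{2c}\mathbf 1\{\tilde h^p>u\}\,du$, Massart's bound gives $\mathfrak R(\tilde h)\le4c\sqrt{rN\log3N}$. As $\min\{r,N\}\le\sqrt{rN}$, this proves (7).

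*Step 2: separating the tones.* The power budget couples the tones, and counting parameters would cost an extra factor $\sqrt K$. We avoid this by integrating over the multiplier of the budget.

Drop the index $p$. Let $y_k(\lambda)$ be the right side of (3) with multiplier $\lambda>0$, and let $Y(\lambda)=\sum_ky_k(\lambda)$. The function
$$G(\lambda)=\sum_k\max_{0\le y\le S_k}\big[w\log(1+y/I_k)-(\lambda+\pi_k)y\big]$$
has derivative $-Y(\lambda)$ and vanishes for large $\lambda$. By Lagrange duality, and because $Y$ is nonincreasing,
$$v(I,\pi)=\inf_{\lambda>0}\Big[\lambda P+\int_\lambda^\infty Y\Big]=\int_0^\infty\min\{P,Y(\lambda)\}\,d\lambda .$$
Substitute $\lambda=\mu Kw/P$, and define
$$f_k=\frac{\pi_k}{\lambda+\pi_k},\qquad g_k=\min\Big\{1,\frac{\lambda(I_k-\sigma_k)}{w}\Big\},$$
$$\psi_k(z)=\min\Big\{\frac{\lambda S_k}{w},\Big[1-\frac{\lambda\sigma_k}{w}-z\Big]^+\Big\}.$$
Then $y_k=(w/\lambda)\,\psi_k(f_k+g_k)$, so
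$$V=\int_0^\infty w\min\Big\{K,\ \frac1\mu\sum_k\psi_k(f_k+g_k)\Big\}\,d\mu .\tag{8}$$

Fix $\mu$. The maps $\psi_k$ and $z\mapsto w\min\{K,z\}$ are 1-Lipschitz. They depend on $p$ but not on $(x,q)$. Applying (7) to a row scaling of $\alpha_k$ gives $\mathfrak R(g_k)\le\Lambda$. Moreover,
$$f_k=\int_0^\infty\min\Big\{1,\frac{\pi_k}{\lambda u}\Big\}\frac{2u\,du}{(1+u)^3},\qquad \int_0^\infty\frac{2u\,du}{(1+u)^3}=1 .$$
Applying (7) to row scalings of $\alpha_k^{\mathsf T}$ therefore gives $\mathfrak R(f_k)\le\Lambda$. By contraction and subadditivity, the integrand of (8) has $\mathfrak R\le2K\Lambda/\mu$.

By (A1), $\lambda\sigma_k/w\ge\mu/\rho$, so the integrand vanishes for $\mu\ge\rho$. The range $\mu\le1/N$ contributes between $0$ and $K/N$ to each $V^p$. Consequently
$$\mathfrak R(V)\le K+2K\Lambda\log(N\rho)\le2K\Lambda\log(2N\rho).\tag{9}$$

*Step 3: exchanging the binders.* Swap the labels $n$ and $N+n$ for any set of indices $n$. This preserves the joint law of the types and gains, and only permutes the coordinates of $(x,q)$. Thus both $Z$ and $Z'$ have the law of
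$$Z_\eta=\sup_{x,q}\sum_{n=1}^N\eta_n\big(V^{N+n}-V^n\big)(x,q),$$
where the signs $\eta_n$ are independent of everything else. These suprema are measurable because $V^p$ is continuous in $(x,q)$.

Condition on the types and gains. Applying (9) to each binder gives
$$\mathbb E_\eta Z_\eta\le4K\Lambda\log(2N\rho)=NK\varepsilon_0 .$$
By (A1) and concavity, $0\le V^p\le K\log(1+\rho)$. Changing one sign therefore changes $Z_\eta$ by at most $2K\log(1+\rho)$. McDiarmid's inequality [18, Ch. 26] gives
$$\Pr(Z_\eta>NK\varepsilon_0+u)\le\exp\Big(-\frac{u^2}{2NK^2\log^2(1+\rho)}\Big).$$
For $u=NK(\varepsilon-\varepsilon_0)$, the right side is $\delta/2$. ■

### D. Proof of Theorem 1

At a fixed point $s$ of ASB-II, each $s^n$ attains $V^n(s,\hat q)$. By Lemma 3,
$$W(s)=\Phi(s)\ge W'(\hat s)-Z.\tag{10}$$
For ASB-P, let $\bar s=\frac1T\sum_ts(t)$. Interference is affine in $s$, so its time average at line $n$ is $I^n(\bar s)$. Summing Lemma 2 over the lines and applying Lemma 3 gives
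$$\frac1T\sum_{t=1}^TW(s(t))\ge\Phi(\bar s)-\frac{NK}T\ge W'(\hat s)-Z-\frac{NK}T.\tag{11}$$
Now interchange the binders, using an optimum of $W$ as the reference spectrum. A fixed point exists on $\mathcal N'$, so (10) gives $W'_*\ge W_*-Z'$.

By Lemma 4, $\max\{Z,Z'\}\le NK\varepsilon$ with probability at least $1-\delta$. Neither $Z$ nor $Z'$ depends on $\hat s$ or $T$, which proves statements 1–3. For the expected losses, take expectations in (10) and (11) with $\hat s$ optimal, and use $\mathbb EW'_*=\mathbb EW_*$ and $\mathbb EZ\le NK\varepsilon_0$. ■

### E. Proof of Theorem 5

Let $e_j$ be the $j$th unit vector. In group $j$, take $(a,d)=(25N^2e_j,0)$ for far lines and $(a,d)=(0,e_j)$ for near lines. Then (A1) and (A2) hold with $c=\rho=1$.

Fix a slot and a tone. Condition on the seed and on the group of every line, so that the roles remain independent and uniform. A near line always measures $I_k=1$. Hence the power $u_n\in[0,1]$ that line $n$ *would* use if it were near is now a fixed number. Put $\beta=1/(5N)$, and call line $n$ *loud* if $u_n>\beta$.

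Every line has rate at most $\log2$ on this tone. A near line that is not loud has rate at most $\beta$. A far line whose group contains a loud near line has rate at most $1/(25N^2\beta)=\beta$. Call all other lines *served*. In a group of $m$ lines, of which $p$ are loud, the expected number of served lines is
$$\tfrac12\big[p+(m-p)2^{-p}+p\,2^{1-p}\big]\le\frac{m+1}2 ,$$
since $p\,2^{1-p}\le1$ for every integer $p\ge0$. The unserved lines of all groups contribute at most $N\beta=1/5$.

A controller can let the majority role of each group transmit at the mask on all tones and silence the other role. Each active line then gets $\log2$ per tone. The sharp Khintchine inequality [19] states that $\mathbb E|\eta_1+\dots+\eta_m|\ge\sqrt{m/2}$. So the expected size of the majority is at least $m/2+\sqrt{m/8}$.

The group size $m$ is binomial with mean $\nu=N/r\ge16$, and $\mathbb Em^2\le\nu^2+\nu$. Hölder's inequality gives
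$$\mathbb E\sqrt m\ge\frac{(\mathbb Em)^{3/2}}{(\mathbb Em^2)^{1/2}}\ge\sqrt{16\nu/17}.$$
Using $1/2\le\sqrt\nu/8$ and $1/5\le\sqrt{rN}/20$, the controller's expected advantage on the tone is at least
$$r\log2\,\Big(\sqrt{\frac{2\nu}{17}}-\frac12\Big)-\frac15\ \ge\ \Big[\Big(\sqrt{\frac2{17}}-\frac18\Big)\log2-\frac1{20}\Big]\sqrt{rN}\ \ge\ \frac{\sqrt{rN}}{10}.$$
Sum over the tones and divide by $NK$. ■
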